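# A note on the number of feedback loops needed to predict a manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon's causal ordering algorithm applies to manipulations that the *Do* operator cannot express, such as closing a feedback loop, or holding one variable while releasing another. We determine which experiments are needed to predict them. We consider real-valued, continuously differentiable structural equations with arbitrary confounding, having unique nondegenerate solutions with bounded sensitivities under every *Do* operation. Manipulations must be well posed, meaning that the equilibrium is unique and its Jacobian has a fixed sign, and the recorded variables must include those that the manipulation touches. To each manipulation we assign a *depth* ρ, computed from its causal orderings by a minimum hitting set. Experiments with at most ρ weak feedback loops always determine the outcome. If ρ > 0, then for almost every linear choice of the new equations there are two models that agree on all well-posed experiments with fewer than ρ loops, but whose outcomes are at total variation distance arbitrarily close to 1. This gives an infinite strict hierarchy between the interventional and counterfactual levels of causal knowledge. Computing ρ is NP-hard. For input–output systems we also characterize the averages of marginal effects that the whole hierarchy determines.

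## 1. Introduction

This note asks what must be measured before one can predict the effect of replacing some of a system's equations by others. Dash and Druzdzel [7] proved that every one-to-one assignment of equations to variables is consistent with Simon's causal ordering algorithm (COA) [19]. They closed by observing that COA covers manipulations beyond the *Do* operator, such as exchanging a component, or holding some variables while releasing others. COA supplies the causal ordering after such a manipulation, but it does not supply the distribution. We show that when the equations are unknown and may be confounded, the causal orderings say exactly how many feedback loops experiments must contain in order to determine that distribution.

### 1.1. Preliminaries

In a randomized trial a physician fixes a dose. In practice she may instead adjust it until the patient's blood pressure reaches a target. Blood pressure is then *held* and the dose is *released*, so that the equation which used to determine the pressure now determines the dose. Installing a controller or letting a price clear a market are manipulations of the same kind.

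Causal knowledge is usually divided into observational, interventional and counterfactual levels, and the interventional level is identified with the *Do* distributions [1,16]. One might expect this level to predict every replacement of equations. For finite-valued variables it does. If the manipulated system always has a unique solution, then that solution equals $x$ exactly when $x$ satisfies the new equations and the retained ones, and the latter event has a *Do* probability.

For continuous variables the situation is different. Under the assumptions of Section 2, our contributions are the following.

1. We give a combinatorial formula for the least number of feedback loops that experiments need in order to determine a manipulation, for every causal graph, cyclic or not (Theorem 1). The necessity part is a worst-case statement over models, and holds for almost all linear new equations. It includes every manipulation that only holds and releases variables.
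2. With one loop too few, two models that the experiments cannot distinguish can have almost disjoint outcomes. Every number of loops is needed by some manipulation (Corollary 1).
3. Computing the number is NP-hard, although one can test in polynomial time whether it is zero (Corollary 2).
4. In an input–output system, all manipulations together determine the mean of a function of the matrix of marginal effects exactly when that function is affine in the minors of the matrix (Theorem 2).

### 1.2. Previous work

Druzdzel and van Leijen [8] studied manipulations that reverse causal mechanisms. Blom, van Diepen and Mooij [3] derived Markov properties and effects of interventions from COA. Mooij [14] recently gave a calculus for manipulations that name the equation to be replaced. It provides sufficient conditions for distributions to be invariant, and he notes that it cannot relate the observational distribution of his running example to a manipulation that reverses its causal ordering. The identification theory of Shpitser and Pearl [18], and its extension to policies [5], concern manipulations that leave the graph acyclic.

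Levels between interventions and counterfactuals have been studied before [17,20]. They arise from other operations, such as reading the natural value of a variable while overriding it, or giving its children different values. Our manipulations only replace equations and record one equilibrium per unit.

The closest results come from econometrics. Hoderlein and Mammen [10] showed that the mean marginal effect on a scalar outcome, conditional on that outcome, is determined by the outcome's distributions. Kono [12] used divergence-free vector fields to show that the analogous quantities for a vector of demands are not. These are essentially the simplest instances of depth 0 and of positive depth. To our knowledge, the higher levels and the exact formula are new.

We borrow several tools. Graphs of functions are treated as currents in [9], and mean currents of random manifolds appear in [13]. Lemma 3 adapts the shelling argument for matroid complexes [2]. Hiding a bit in a parity is a standard device in non-identifiability proofs [18].

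### 1.3. Notation

$G$ is a directed graph without self-loops on a finite set $V$ of real variables, and $\mathrm{Pa}(v)$ is the set of parents of $v$. We write $x_A$ for the coordinates of $x$ in $A$, and $J-a+b$ for $(J\setminus\{a\})\cup\{b\}$.

Following [7], a *total causal mapping* of a set of equations is a bijection $\phi$ from variables to equations such that each $v$ appears in $\phi(v)$. Its graph $\mathrm{DiG}(\phi)$ has an arc $a\to b$ whenever $a\ne b$ appears in $\phi(b)$. We use repeatedly the fact that a square matrix with a prescribed zero pattern and generic remaining entries is nonsingular iff its rows can be matched to its columns through those entries.

### 1.4. Holding and releasing: Examples

Let a dose $w$ affect a pressure $h$ and a side effect $y$. Each patient has a hidden phase $\alpha$, uniform on $[0,2\pi)$. Fix $0<a<1$ and consider the two models

$$h=w-a\cos(w+\alpha),\qquad y=\pm\sin(w+\alpha).$$

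When $w$ is set, the angle $\theta=w+\alpha$ is uniform modulo $2\pi$. The reflection $\theta\mapsto-\theta$ preserves $h$ and negates $y$, so no *Do* operation distinguishes the models.

Now hold $h=c$ and release $w$. Every patient has a unique equilibrium, given by $\theta-a\cos\theta=c+\alpha$. Thus $\theta$ has density $(1+a\sin\theta)/2\pi$. The mean side effect is $a/2$ in one model and $-a/2$ in the other.

Next take $k$ independent copies of $(w,h)$ and a single side effect $y=\pm\prod_i\sin(w_i+\alpha_i)$. Holding all $k$ pressures reveals the sign. If even one dose is set, reflecting its angle hides the sign again.

It would be wrong to conclude that a manipulation with $k$ loops always needs experiments with $k$ loops. Table 1 gives the true numbers for four graphs. In the last of them, half as many loops suffice, rounded down.

**Table 1.** Loops needed to predict the joint distribution of all variables when $h_1,\dots,h_k$ are held and $w_1,\dots,w_k$ are released.

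| Arcs | Loops needed |
|---|---|
| $w_i\to h_i$ | $0$ |
| $w_i\to h_i$ and $w_i\to y$ | $k$ |
| $w_i\to h_j$ for all $i,j$ | $k-1$ |
| $w_i\to h_i$ and $h_i\to h_{i+1}$ | $\lfloor k/2\rfloor$ |

## 2. Manipulations and their depth

We first specify the models.

**Definition 1 (model).** A *model* on $G$ consists of a random background state $u$ and equations

$$e_v:\quad x_v=f_v(x_{\mathrm{Pa}(v)},u),\qquad v\in V,$$

where $f_v$ is measurable in $u$ and continuously differentiable in $x$. For every $R\subseteq V$, with $K=V\setminus R$, we require the following:

1. For all $u$ and $z\in\mathbb R^R$, the equations $e_v$, $v\in K$, have exactly one solution $X(z,u)\in\mathbb R^V$ with $x_R=z$, and their Jacobian with respect to $x_K$ is nonsingular there.
2. The derivative $\partial X/\partial z$ is bounded uniformly in $z$ and $u$.

The law of $X(z,u)$ is the distribution under $Do(x_R=z)$. These models are differentiable versions of the simple models of [4]. Both conditions hold when $G$ is acyclic and the $f_v$ have uniformly bounded derivatives. All equations may depend on the same $u$, so confounding is unrestricted. As usual, $f_v$ may ignore some of its arguments.

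**Definition 2 (manipulation).** A *manipulation* specifies a set $R$ of *released* variables, a set $Y\supseteq R$ of *recorded* variables, and $|R|$ new equations $g_j(x)=c_j$. Each $g_j$ is a continuously differentiable function of a listed set of recorded variables, and $c$ is the *set point*. The new equations replace the $e_v$ with $v\in R$, and the other $e_v$ are *retained*. The resulting system must have a total causal mapping.

**Definition 3 (well-posedness and outcome).** A manipulation is *well posed* in a model at $c_0$ if the following holds for all $u$ and all $c$ in some neighborhood of $c_0$. The equation $g(X(z,u))=c$ has exactly one solution $z$, and $\det\partial(g\circ X)/\partial z$ is nonzero there, with a sign independent of $u$ and $c$. The *outcome* $P_c$ is the law of $X_Y$ at this solution.

When one variable is held and one is released, the sign condition says that all units respond in the same direction at their equilibria.

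For the next two definitions, fix $R$ and $Y$.

**Definition 4 (admissible and active sets).** For $J\subseteq Y$, let $E_J$ consist of the retained equations and one equation $x_a=\text{constant}$ for each $a\in J$. The set $J$ is *admissible* if $E_J$ has a total causal mapping. We then write

$$W=R\setminus J,\qquad H=J\setminus R,$$

and call these the *actuators* and the *held variables* of $J$. They are equal in number.

The set $J$ is *active* for a manipulation if some total causal mapping of the manipulated system assigns exactly the variables of $J$ to the new equations. The *number of loops* of the manipulation is the largest value of $|R\setminus J|$ over its active sets.

Active sets are admissible. A *Do* operation has no loops. If all but $r$ of the new equations simply set released variables, there are at most $r$ loops.

**Definition 5 (depth).** Let $J$ be admissible and let $\phi$ be a total causal mapping of $E_J$. For $a\in J$, let $D_J(a)\subseteq Y\setminus J$ be the set of recorded proper descendants of $a$ in $\mathrm{DiG}(\phi)$. A held variable $h$ is *quiet* if $D_J(h)\subseteq W$. Let $\tau(J)$ be the least size of a subset of $W$ that meets $D_J(h)$ for every quiet $h$. The *depth* of $J$ is

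$$d(J)=|W|-\tau(J).$$

The *depth* $\rho$ of a manipulation is the largest depth of an active set.

The sets $D_J(a)$ do not depend on $\phi$ [15], and they can be read from the output of COA on $E_J$. Lemma 1 below confirms this independence and shows that $0\le\tau(J)\le|W|$.

In the last row of Table 1, $D_J(h_i)=\{w_i,w_{i+1}\}$ for $i<k$ and $D_J(h_k)=\{w_k\}$, so $\tau=\lceil k/2\rceil$. In the first three rows $\tau$ is $k$, $0$ and $1$, respectively.

**Definition 6 (agreement).** Two models on $G$ *agree up to $r$ loops* if every manipulation with at most $r$ loops, whatever it releases and records, has the same outcome in both at every set point where it is well posed in both.

## 3. Correctness of the depth formula

We begin with the exchange properties of admissible sets.

**Lemma 1.** *Let $J$ be admissible and let $\phi$ be a total causal mapping of $E_J$.*

1. *Iterating $v\mapsto\phi^{-1}(e_v)$ from the held variables gives disjoint paths of $\mathrm{DiG}(\phi)$, one ending at each actuator.*
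2. *For $a\in J$ and $b\in Y\setminus J$, the set $J-a+b$ is admissible iff $b\in D_J(a)$.*
3. *Let $a_1,\dots,a_t\in J$, and let $b_i\in D_J(a_i)$ with $b_i\notin D_J(a_j)$ whenever $i<j$. Replacing all the $a_i$ by the $b_i$ gives an admissible set.*

**Proof.** Let $J'$ be another admissible set, with mapping $\phi'$. The map $v\mapsto\phi^{-1}(\phi'(v))$ is a bijection from $V\setminus J'$ to $V\setminus J$, and each of its nontrivial steps is an arc of $\mathrm{DiG}(\phi)$. Its orbits starting in $J\setminus J'$ are therefore disjoint paths ending in $J'\setminus J$.

Taking $J'=R$ and $\phi'(v)=e_v$ proves (1). Taking $J'=J-a+b$ proves one direction of (2). For the other, follow a path from $a$ to $b$ and reassign the equation of each vertex after $a$ to its predecessor.

For (3), give the retained equations generic homogeneous linear coefficients. A subset of $Y$ is admissible iff its variables are coordinates on the solution space. On that space write $x_b=\sum_{a\in J}m_{ba}x_a$. By (2), $m_{ba}\neq0$ iff $b\in D_J(a)$. The matrix $(m_{b_ia_j})$ is thus triangular with nonzero diagonal, so the exchanged set is again a set of coordinates. ∎

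We next identify the information that manipulations provide. For a continuous, compactly supported differential form $\xi$ of degree $|R|$ on $\mathbb R^Y$, let

$$T(\xi)=\mathbb E\int_{\mathbb R^R}X_Y(\cdot,u)^*\xi .$$

For $J\subseteq Y$ with $|J|=|R|$, listed in a fixed order, the corresponding component is

$$\mu_J(\psi)=T(\psi\,dx_J)=\mathbb E\int\psi(X_Y(z,u))\,\det\frac{\partial X_J}{\partial z}\,dz .$$

We call $\mu_J$ the *flux* of $J$. Since $X_R=z$ and the derivatives are bounded, $\mu_J$ is a finite signed measure on every set where $x_R$ is bounded.

Fluxes have two basic properties. First,

$$\mu_J=0\quad\text{unless }J\text{ is admissible.}\tag{1}$$

Indeed, the image of $\partial X/\partial z$ is the kernel of the Jacobian of the retained equations. Wherever $\det\partial X_J/\partial z\ne0$, the Jacobian of $E_J$ is therefore nonsingular, and a nonzero term of its determinant is a total causal mapping.

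Second, for smooth, compactly supported $\psi$ and $A\subseteq Y$ with $|A|=|R|-1$,

$$T(d\psi\wedge dx_A)=0.\tag{2}$$

This is Stokes' theorem for each $u$, because $\psi(X_Y(z,u))$ has compact support in $z$. It extends from smooth to continuously differentiable $X$ by mollification.

The following experiments measure fluxes. Given an admissible $J$ with $W=\{w_1,\dots,w_p\}$ and $H=\{h_1,\dots,h_p\}$, its *probe* with gains $\varepsilon_1,\dots,\varepsilon_p$ is the manipulation

$$x_{w_i}-\varepsilon_ix_{h_i}=c_{w_i}\quad(1\le i\le p),\qquad x_a=c_a\quad(a\in J\cap R).$$

It has at most $p$ loops.

**Lemma 2.**

1. *The outcome of a well-posed manipulation is determined by the fluxes of its active sets.*
2. *For sufficiently small gains, the probes of $J$ are well posed at every set point. Their outcomes, for gains in any neighborhood of zero, determine $\mu_J$.*

*Consequently, two models agree up to $r$ loops iff their fluxes $\mu_J$ coincide for $Y=V$, all $R$, and all $J$ with $|R\setminus J|\le r$.*

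**Proof.** Let $\psi$ and $\chi$ be continuous and compactly supported, with $\chi$ supported in a neighborhood as in Definition 3. For each $u$, substitute $c=g(X(z,u))$ and expand the Jacobian by the Cauchy–Binet formula. Its sign is fixed, so taking expectations gives

$$\int\chi(c)\,P_c(\psi)\,dc=\pm\sum_J\mu_J\Big(\psi\cdot\chi(g)\cdot\det\frac{\partial g}{\partial x_J}\Big).\tag{3}$$

A term can be nonzero only if the retained equations can be matched with $V\setminus J$, by (1), and the new equations can be matched with $J$. Thus only active sets contribute. By the implicit function theorem and dominated convergence, $P_c(\psi)$ is continuous in $c$. Hence (3) determines $P_c$ up to sign, and positivity fixes the sign.

For a probe with small gains, $z\mapsto g(X(z,u))$ is the identity plus a contraction, uniformly in $u$. It is therefore a diffeomorphism with positive Jacobian. Taking $\chi=1$ on $g(\operatorname{supp}\psi)$, we get

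$$\int P_c(\psi)\,dc=\pm T\Big(\psi\,\bigwedge_{i=1}^p(dx_{w_i}-\varepsilon_i\,dx_{h_i})\wedge dx_{J\cap R}\Big),$$

where the sign depends only on the order of the variables. This is a polynomial in the gains, and its coefficient of $\varepsilon_1\cdots\varepsilon_p$ is $\pm\mu_J(\psi)$.

The last assertion follows from these two parts and (1), since the fluxes for smaller $Y$ are marginals of those for $Y=V$. ∎

In particular, agreement up to zero loops is equality of all *Do* distributions.

Properties (1) and (2) allow some fluxes to be recovered from fluxes with fewer actuators. The next lemma contains the combinatorial part of this argument. Fix an admissible $J$ with $p=|W|\ge1$, and put $C=J\cap R$ and $N=Y\setminus C$. Call a $p$-element set $B\subseteq N$ a *base* if $B\cup C$ is admissible. Both $W$ and $H$ are bases.

We work in the exterior algebra of $\mathbb R^N$, with basis elements $[B]$ for $B\subseteq N$. The usual boundary operator $\partial$ is the antiderivation that sends each generator to $1$. It satisfies $\partial^2=0$.

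**Lemma 3.** *Let $\omega=\sum_{|B|=p}\omega_B[B]$ satisfy $\partial\omega=0$. Suppose that $\omega_B=0$ unless $B$ is a base with $|W\setminus B|>d(J)$. Then $\omega_H=0$.*

**Proof.** Number the elements of $N$ so that those of $W$ come last, and give $B$ the weight $\sum_{b\in N\setminus B}2^b$. Suppose the lemma fails. Choose a counterexample $\omega$ for which the least weight in its support is as large as possible, and let $B$ have that least weight.

*A partition of $N$.* Let $a\in B$. The coefficient of $[B\setminus\{a\}]$ in $\partial\omega$ vanishes, so $\omega_{B-a+b}\ne0$ for some $b\in N\setminus B$. Minimality of the weight gives $b<a$, and Lemma 1(2) gives $b\in D_{B\cup C}(a)$. Hence

$$\pi(a):=\min D_{B\cup C}(a)<a .$$

The classes $L_b=\{b\}\cup\pi^{-1}(b)$, for $b\in N\setminus B$, partition $N$, and $b$ is the least element of $L_b$. Since $W$ comes last, exactly $|W\setminus B|$ classes are contained in $W$. This number exceeds $d(J)$.

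*A second cycle.* Put $\zeta=\bigwedge_{b\in N\setminus B}\partial[L_b]$. Then $\partial\zeta=0$. Its support consists of the sets that omit exactly one element of each class, and its nonzero coefficients are $\pm1$.

Each such set is obtained from $B$ by exchanging some elements $a$, in distinct classes, for $\pi(a)$. Listing these exchanges by increasing $\pi(a)$, we see from Lemma 1(3) that the set is a base. It also omits more than $d(J)$ elements of $W$. Thus $\zeta$ satisfies the hypotheses of the lemma. The set of least weight in its support is $B$.

*The set $H$ is not in the support of $\zeta$.* Suppose that it is. For $h\in H$, let $o(h)$ be the element that $H$ omits from the class of $h$. Then $H-h+o(h)$ is also in the support, so it is a base and $o(h)\in D_J(h)$.

The set $\{o(h):h\text{ quiet}\}$ therefore lies in $W$ and meets $D_J(h)$ for every quiet $h$. It avoids all classes contained in $W$, because those contain no element of $H$. Its size is thus less than $p-d(J)=\tau(J)$, contrary to the definition of $\tau(J)$.

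It follows that $\omega-(\omega_B/\zeta_B)\zeta$ is a counterexample whose least weight is larger. This contradicts the choice of $\omega$. ∎

**Lemma 4.** *Fix $R$ and $Y$, and let $J$ be admissible. If two models have the same flux $\mu_{J'}$ for every admissible $J'$ with $|R\setminus J'|\le d(J)$, then they have the same $\mu_J$.*

**Proof.** We may assume $p\ge1$. Let $\Delta$ be the difference between the functionals $T$ of the two models. For a smooth, compactly supported $\psi$ on $\mathbb R^Y$ and $a_1,\dots,a_p\in N$, define

$$\omega(a_1,\dots,a_p)=\Delta\Big(\frac{\partial^p\psi}{\partial x_{a_1}\cdots\partial x_{a_p}}\;dx_{a_1}\wedge\dots\wedge dx_{a_p}\wedge dx_C\Big).$$

This expression is alternating, so it defines an element $\omega$ of the exterior algebra. Applying (2) to $\partial^{p-1}\psi/\partial x_{a_2}\cdots\partial x_{a_p}$ gives

$$\sum_{a\in N}\omega(a,a_2,\dots,a_p)=0,$$

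since the terms with $a\in C$ are annihilated by $dx_C$. That is, $\partial\omega=0$. By (1) and the hypothesis, Lemma 3 applies, and $\omega_H=0$.

Let $\nu$ be the difference between the two fluxes $\mu_J$. We have shown that $\nu$ annihilates the mixed derivative in $x_{h_1},\dots,x_{h_p}$ of every test function. Apply this to the test function

$$x\mapsto\int_{[0,L]^H}\psi(x-t)\,dt ,$$

where $t$ shifts only the coordinates in $H$. Its mixed derivative is $\psi$ plus signed translates of $\psi$, each shifted by $L$ in at least one coordinate of $H$.

None of these shifts moves $x_R$, and $\nu$ is finite where $x_R$ is bounded. The translates therefore contribute nothing in the limit $L\to\infty$. Hence $\nu(\psi)=0$. ∎

We turn to the converse. The construction places a version of the first example of Section 1.4 on each actuator outside a minimum hitting set. The hitting set ensures that the hidden signs can be read from the remaining recorded variables.

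**Lemma 5.** *Let the new equations be linear, with coefficient matrix $g$. Let $J$ be an active set with $d(J)\ge1$ whose columns $g_J$ form a nonsingular matrix. For every $\delta\in(0,1)$ there are models $M^+$ and $M^-$ on $G$, with smooth equations, such that:*

1. *they agree up to $d(J)-1$ loops;*
2. *the manipulation is well posed in both at every set point;*
3. *at every set point, their outcomes are at total variation distance at least $1-\delta$.*

**Proof.** It suffices to construct the models for the equations

$$g_Jx_J+\varepsilon\,g_{Y\setminus J}\,x_{Y\setminus J}=c\tag{4}$$

for some $\varepsilon>0$. Multiplying the variables outside $J$ by $\varepsilon$ then gives models for $g$, and this change of units preserves all three conclusions.

*Chains and core.* Let $\phi$ be a total causal mapping of $E_J$, and let $Z\subseteq W$ attain $\tau(J)$. Put

$$W'=W\setminus Z,\qquad Z^*=Y\setminus(J\cup W').$$

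Thus $|W'|=d(J)$. Let $Q$ be the set of variables that have a path in $\mathrm{DiG}(\phi)$, possibly of length zero, to $Z^*$. Every held variable is in $Q$: a quiet one has a descendant in $Z$, and any other has a recorded descendant outside $W$.

For $w\in W'$, take the path of Lemma 1(1) that ends at $w$, and let $a_w$ be its last vertex in $Q$. Read the path backwards from $w$ to $a_w$:

$$w=v_0,\ v_1,\ \dots,\ v_k=a_w\qquad(k\ge0).$$

We call this the *chain* of $w$. Different chains are disjoint. We have $\phi(v_{i-1})=e_{v_i}$, so $v_{i-1}$ is a parent of $v_i$ in $G$. Call $v_0,\dots,v_{k-1}$ the *inner variables* of the chain and $e_{v_1},\dots,e_{v_k}$ its equations. No inner variable is in $Q$.

The *core* consists of the retained equations that belong to no chain, with all inner variables deleted from them. The mapping $\phi$ matches the core equations with the variables that are neither inner nor in $J$.

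For each $w\in W'$, choose $b_w\in Q\setminus J$ such that $a_w$ appears in $\phi(b_w)$. If $a_w\notin J$, take $b_w=a_w$. Otherwise take the next vertex on a path from $a_w$ to $Z^*$. The equation $\phi(b_w)$ is in the core. It is not $e_{a_w}$, which either belongs to a chain or is not retained.

Let $\Xi$ be a generic coefficient matrix for the core, with each row $e_v$ rescaled so that its entry in column $v$ is $1$. It has the following properties.

- For any set of core equations $e_v$, the square submatrix on their own variables $v$ is nonsingular.
- The square submatrix $\Xi_0$ on the columns outside $J$ is nonsingular, because of $\phi$.
- The vector $n_w=\Xi_0^{-1}\mathbf 1_{\phi(b_w)}$ has a nonzero entry in $Z^*$. Here $\mathbf 1_e$ denotes the unit vector of row $e$.

For the last property, take a path from $b_w$ to some $b\in Z^*$. It lies in $Q$, and so avoids the inner variables. Reassigning equations along it matches all rows of $\Xi_0$ but $\phi(b_w)$ with all columns but $b$. The corresponding cofactor is thus nonzero.

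We can therefore choose numbers $\kappa_w$ such that the $2^{|W'|}$ vectors $\sum_w\pm\kappa_wn_w$ have distinct restrictions to $Z^*$.

*The models.* For $\lambda>0$, define the $2\pi$-periodic functions

$$s(\theta)=\tanh(\lambda\sin\theta),\qquad S(\theta)=\int_{\pi/2}^{\theta}s(t)\,dt,\qquad q(\theta)=\tanh(\lambda\sin2\theta).$$

The reflection $\theta\mapsto-\theta$ preserves $S$ and negates $q$. The reflection $\theta\mapsto\pi-\theta$ preserves $s$ and negates $q$.

The background state consists of independent uniform phases $\alpha_w$ and, independently of them, signs $\sigma_w$, for $w\in W'$. In $M^\pm$ the signs are uniform subject to $\prod_w\sigma_w=\pm1$. Put

$$F_w(t)=t+S(t+\alpha_w).$$

This is an increasing diffeomorphism, and it and its inverse have bounded derivatives. For nonrandom $t$, the angle $\theta=F_w^{-1}(t)+\alpha_w$ solves $\theta+S(\theta)=t+\alpha_w$. Modulo $2\pi$ it therefore has density

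$$\frac{1+s(\theta)}{2\pi}.\tag{5}$$

The two models have the same equations. For $v\in R$, the equation $e_v$ is $x_v=0$. On a chain with $k\ge1$, the equations are

$$x_{v_i}=x_{v_{i-1}}\quad(1\le i<k),\qquad x_{v_k}=F_w(x_{v_{k-1}}).$$

Write $\tilde x_w=F_w(x_w)$ if the chain of $w$ has $k=0$, and $\tilde x_v=x_v$ for all other non-inner variables. For a small $\eta>0$, the core equations are

$$\Xi\tilde x=\eta\sum_{w\in W'}\kappa_w\sigma_w\,q(\theta_w)\,\mathbf 1_{\phi(b_w)},\qquad \theta_w=F_w^{-1}(\tilde x_{a_w})+\alpha_w .\tag{6}$$

Each equation expresses its own variable as a smooth function of its parents in $G$. Under any *Do* operation, one first evaluates the variables of $R$ and of the chains, and then solves a nonsingular linear system. Definition 1 is therefore satisfied.

*Proof of conclusion 1.* Consider any released set $R'$ and any $J'$ with $|J'|=|R'|$ and $|R'\setminus J'|<d(J)$. Some chain, say that of $w$, avoids $R'\setminus J'$. Up to sign, the determinant in $\mu_{J'}$ is

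$$\det\frac{\partial X_{J'\setminus R'}}{\partial z_{R'\setminus J'}},$$

which involves no derivative with respect to a variable of this chain. Fix the values of the chain's variables that lie in $R'$. Its inner variables are then nonrandom, and the system depends on $(\alpha_w,\sigma_w)$ only through the pair

$$\big(\tilde x_{a_w},\ \sigma_wq(\theta_w)\big).$$

This pair does not depend on the other coordinates of $z$. We claim that its law is the same for both values of $\sigma_w$.

If $k\ge1$ and $a_w\in R'$, then $\tilde x_{a_w}$ is nonrandom and $\theta_w$ has density (5). The claim follows from the reflection $\theta\mapsto\pi-\theta$.

In all other cases $\tilde x_{a_w}=F_w(t)$ for a nonrandom $t$. Then $\theta_w=t+\alpha_w$ is uniform and $\tilde x_{a_w}=t+S(\theta_w)$. The claim follows from the reflection $\theta\mapsto-\theta$.

The other phases and signs are independent of $\alpha_w$ and have the same joint law in both models. Thus $X$, as a random function of the remaining coordinates of $z$, has the same law in both. The fluxes $\mu_{J'}$ coincide, and Lemma 2 gives conclusion 1.

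*Proof of conclusion 2.* Fix $\lambda$ and take $\eta$ small. Given $x_J$, multiplying (6) by $\Xi_0^{-1}$ gives a contracting fixed-point equation for the other coordinates of $\tilde x$. The chains are then solved by inverting the $F_w$.

The solution set of the retained equations is thus a smooth graph $x=\Psi(x_J)$. The derivative of $\Psi$ is bounded, and $\Psi$ differs from a nonrandom linear map by a bounded amount. These statements hold uniformly in the phases and in $\sigma\in[-1,1]^{W'}$.

The map $z\mapsto X_J$ has the smooth inverse $\Psi_R$, so its Jacobian never vanishes. The Jacobian is continuous in $z$, the phases and $\sigma\in[-1,1]^{W'}$, so its sign is constant.

For small $\varepsilon$, substituting $\Psi$ into (4) gives a map of $x_J$ whose derivative is uniformly close to $g_J$. This map is a diffeomorphism whose Jacobian has the sign of $\det g_J$. Conclusion 2 follows. Moreover, the solution $x_J$ is within $O(\varepsilon)$ of a nonrandom function of $c$, uniformly in $c$.

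*Proof of conclusion 3.* Let $x^0$ solve $\Xi x^0=0$ with $x^0_J=x_J$. It is a known linear function of recorded variables. At the equilibrium, $\theta_w=x_w+\alpha_w$ and $\tilde x_{a_w}=x_w+S(\theta_w)$. Hence (6) gives

$$\frac{x_{Z^*}-x^0_{Z^*}}{\eta}=\sum_w\sigma_wq(\theta_w)\,\kappa_w\,n_w\big|_{Z^*},\qquad x^0_{a_w}-x_w=S(\theta_w)+O(\eta).\tag{7}$$

Both left-hand sides are functions of the recorded variables. Also, $\tilde x_{a_w}$ is within $O(\eta+\varepsilon)$ of a nonrandom function of $c$. So $\theta_w$ is within $O(\eta+\varepsilon)$ of an angle with density (5). The constants may depend on $\lambda$, but not on $c$.

Let $A_\beta=[\beta,\pi/2-\beta]\cup[\pi/2+\beta,\pi-\beta]$. As $\lambda\to\infty$, the mass that (5) gives to $A_{2\beta}$ tends to $1-8\beta/\pi$, and $|q|\to1$ uniformly on $A_\beta$. On $A_\beta$, the functions $S$ and $q$ are nonzero and have opposite signs.

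Choose $\beta$ small, then $\lambda$ large, and then $\eta$ and $\varepsilon$ small. With probability at least $1-\delta/2$, every $\theta_w$ lies in $A_\beta$ modulo $2\pi$. On this event:

- rounding the first expression in (7) to the nearest vector $\sum_w\pm\kappa_wn_w|_{Z^*}$ recovers every $\sigma_w\operatorname{sign}q(\theta_w)$;
- the sign of the second expression is $-\operatorname{sign}q(\theta_w)$.

A fixed function of the recorded variables therefore equals $\prod_w\sigma_w$ with probability at least $1-\delta/2$ in each model. This proves conclusion 3. ∎

Degenerate distributions play no role in this lemma. One may replace $f_v(x,u)$ by $\gamma_v+f_v(x-\gamma,u)$, where $\gamma$ is an independent Gaussian vector of small variance. All *Do* distributions then have positive densities. The fluxes are merely convolved, the set point is merely shifted, and the decoding tolerates small errors.

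Combining these lemmas gives the main result.

**Theorem 1.** *Consider a manipulation of depth $\rho$ on a graph $G$.*

1. *Any two models on $G$ that agree up to $\rho$ loops give it the same outcome wherever it is well posed in both. It is enough that they agree, for all sufficiently small gains, on the probes of the admissible sets with at most $\rho$ actuators, for the same $R$ and $Y$.*
2. *Suppose that $\rho\ge1$ and that the new equations are linear. For almost every choice of the coefficients of their listed variables, and every $\delta>0$, there are two models on $G$ that agree up to $\rho-1$ loops and have the following property. At every set point the manipulation is well posed in both, and its outcomes are at total variation distance at least $1-\delta$. If each new equation fixes a single variable, there are no exceptional choices.*

**Proof.** By Lemma 2(2), the probes determine the fluxes of all admissible sets with at most $\rho$ actuators. Every active set has depth at most $\rho$, so Lemma 4 determines its flux. Lemma 2(1) then determines the outcome.

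For the second part, take an active set $J$ of depth $\rho$. The new equations can be matched with $J$, so $\det g_J$ is a nonzero polynomial in their coefficients. When each new equation fixes a single variable, $g_J$ is a permutation matrix. Now apply Lemma 5. ∎

The second row of Table 1 is a manipulation with $k$ loops and depth $k$. It shows that no fixed number of loops suffices for all graphs.

**Corollary 1.** *For every $k\ge1$ there are two models on an acyclic graph with $2k+1$ variables that agree up to $k-1$ loops but not up to $k$ loops.*

The hitting set in Definition 5 also settles the computational question.

**Corollary 2.** *Given $G$, $R$, $Y$, the variables of each new equation and an integer $r$, deciding whether $\rho\ge r$ is NP-complete. This holds even if $G$ is acyclic, $Y=V$ and each new equation fixes one variable. Whether $\rho=0$ can be decided in polynomial time.*

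**Proof.** A total causal mapping and a hitting set certify that $\rho\ge r$.

For hardness we reduce from vertex cover [11]. Given an undirected graph, introduce a pair $w_i\to h_i$ for each vertex, for each edge and for one extra index $0$. Add $h_i\to h_j$ when edge $i$ contains vertex $j$, and $h_j\to h_0$ for each vertex $j$. Hold all the $h_i$ and release all the $w_i$. The only active set is $J=\{h_i\}$, and

$$D_J(h_0)=\{w_0\},\qquad D_J(h_j)=\{w_j,w_0\},\qquad D_J(h_i)=\{w_i,w_j,w_{j'}\}$$

for each vertex $j$ and each edge $i=\{j,j'\}$. A hitting set must contain $w_0$, and the actuator of an edge can always be replaced by that of an endpoint. Thus $\tau(J)$ is one plus the size of a minimum vertex cover.

For the last assertion, let $J$ be admissible and pair each held variable $h$ with an actuator $w(h)$ by Lemma 1(1). Then $\tau(J)=|W|$ iff $D_J(h)=\{w(h)\}$ for every $h$. Indeed, if this fails for some $h$, then $W\setminus\{w(h)\}$ is a hitting set.

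Consider the generic linear system in the proof of Lemma 1, with $x_{J\cap R}=0$. The condition says that each $x_{w(h)}$ is a nonzero multiple of $x_h$ and that all recorded variables outside $W\cup H$ vanish. Equivalently, $|D_R(w)|=1$ for every $w\in W$.

Hence $\rho=0$ iff no total causal mapping of the manipulated system assigns a retained equation to a released variable $w$ with $|D_R(w)|\ne1$. This requires one bipartite matching test for each released variable. ∎

Finally, we locate the top of the hierarchy. In an *input–output graph*, the variables are divided into parentless inputs $R$ and outputs $K$, and the parents of each output are all the inputs. The matrix $\partial X_K/\partial z$ lists one unit's marginal effects. We use the following classical fact [6, Theorem 5.20]: a real function of a matrix that is affine along every line of rank-one direction is a constant plus a linear combination of the minors of the matrix.

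**Theorem 2.** *Let $G$ be an input–output graph. Let $\Phi(y,A)$ be continuous, and bounded on sets where the matrix $A$ is bounded. The following are equivalent:*

1. *Any two models that agree up to $r$ loops for every $r$ have the same value of $\mathbb E\,\Phi\big(X_K(0,u),\frac{\partial X_K}{\partial z}(0,u)\big)$.*
2. *For each $y$, the function $\Phi(y,\cdot)$ is a constant plus a linear combination of minors.*

**Proof.** Assume (2). The coefficients are fixed linear combinations of the values of $\Phi(y,\cdot)$ at finitely many matrices, so they are bounded and continuous in $y$. The constant $1$ and all the minors have the form $\pm\det\partial X_J/\partial z$. The fluxes therefore determine the integral of $\mathbb E\,\Phi(X_K,\partial X_K/\partial z)$ against every test function of $z$. This expectation is continuous in $z$, so its value at $0$ is determined.

Assume (1). Fix $y$, $A$, vectors $a$ and $b$, and a continuously differentiable $2\pi$-periodic function $S$. Let $\alpha$ be a uniform phase. Consider two models whose input equations are $x_R=0$ and whose output equations are, respectively,

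$$x_K=y+Ax_R+\varepsilon a\,S(b^{\mathsf T}x_R/\varepsilon+\alpha)\qquad\text{and}\qquad x_K=y+Ax_R+\varepsilon a\,S(\alpha).$$

Under any *Do* operation, the solution in both models is the same function of $S(\theta)$, where $\theta$ is a uniform angle. Its derivative in the second model is nonrandom. In the first model it differs from this by $S'(\theta)$ times a fixed matrix of rank at most one. Each minor therefore differs by a constant multiple of $S'(\theta)$.

Since $\mathbb E[\psi(S(\theta))S'(\theta)]=0$ for every continuous $\psi$, all fluxes coincide. By Lemma 2, the models agree up to any number of loops. Applying (1) and letting $\varepsilon\to0$ gives

$$\mathbb E\,\Phi\big(y,A+S'(\alpha)\,ab^{\mathsf T}\big)=\Phi(y,A).$$

We can choose $S'$ to approximate, boundedly and almost everywhere, any two-valued step function with mean zero. Hence $\Phi(y,\cdot)$ is affine along every line of rank-one direction, and (2) follows. ∎

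For example, the mean of a $2\times2$ determinant of marginal effects is determined by manipulations. The mean square of a single marginal effect is not, in general. The whole hierarchy thus lies strictly below the counterfactual level.

## 4. Conclusions

Dash and Druzdzel argued that causal ordering describes more manipulations than the *Do* operator does. For continuous, confounded systems, these manipulations also carry more information, and each additional feedback loop can add to it. The amount that a given manipulation requires can be read from its causal orderings. Experiments with that many loops suffice even when their gains are arbitrarily small, while experiments with fewer can leave the outcome almost completely undetermined.

The results have four limits. First, we assumed no independence among the disturbances. Under such assumptions $\rho$ loops still suffice, but fewer may do. Second, we required that the released variables and those in the new equations be recorded, and a coarser outcome may also need fewer loops. Third, we did not count failures of well-posedness, such as multiple equilibria, as data. Fourth, the theorems concern exact distributions. Recovering a flux involves differentiation, and we have not determined how many samples it requires.
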